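# Peer-to-Peer PageRank on Directed Graphs in $O(\sqrt{\log n}+\log(1/\epsilon))$ Rounds, and a Tight Bound for Pull Algorithms at Constant $\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank is a standard measure of importance in directed networks. Das Sarma, Molla, Pandurangan and Upfal studied it in a peer-to-peer model, where a node may send a short message to any node whose identifier it has learned. For reset probability $\epsilon$ and constant relative error, they obtained $O(\sqrt{\log n}/\epsilon)$ rounds on undirected graphs, but only $O(\log n/\epsilon)$ rounds on directed graphs.

We show that $O(\sqrt{\log n}+\log(1/\epsilon))$ rounds suffice in this model on every weakly connected directed graph, for $n^{-1/12}\le\epsilon\le 1/2$. The algorithm is randomized, uses $O(\log n)$-bit messages, and has inverse polynomial error. Its dependence on $\epsilon$ is optimal. We then consider pull algorithms, in which a node learns only from answers to its own queries. For constant $\epsilon\le1/2$ and $O(\log n)$-bit messages, we prove that their round complexity is $\Theta(\sqrt{\log n})$, for every accuracy from a factor of two to an inverse polynomial.

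**Keywords:** PageRank, Peer-to-Peer Network, Directed Graph, Monte Carlo Method, Lower Bound

## 1 Introduction

PageRank was designed for the Web, which is a directed graph. When the vertices of such a graph are processors, power iteration computes PageRank in $O(\log n/\epsilon)$ rounds. In a peer-to-peer network one can hope to do better, because nodes can pass on addresses and open new connections.

Das Sarma et al. [1] showed how to use this ability on undirected graphs. They prepare short random walks and stitch them into long ones. Their method needs to know in advance how many walks will arrive at each node, and on an undirected graph the degree bounds this number. On a directed graph the number is governed by PageRank itself. Two questions remain. Can directed graphs be handled equally fast? And is $\sqrt{\log n}$ a feature of the problem or only of the method?

**Our Contributions.** All our algorithms use $O(\log n)$-bit messages, allow arbitrary degrees, and succeed with high probability. The constant $c$ below is arbitrary.

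- For $n^{-1/12}\le\epsilon\le1/2$, we compute the PageRank vector of any weakly connected directed graph to $\ell_1$ error $n^{-c}$ in $O(\sqrt{\log n}+\log(1/\epsilon))$ rounds (Theorem 3.5). Edge weights and personalized reset distributions are allowed.
- For constant $\epsilon\le1/2$, we reach the same accuracy in $O(\sqrt{\log n})$ rounds with a *pull* algorithm, in which nodes only fetch data from addresses they know (Theorem 4.4).
- For constant $\epsilon\le1/2$, every pull algorithm with such messages needs $\Omega(\sqrt{\log n})$ rounds, even to estimate one PageRank within a factor of two (Theorem 5.1). Every algorithm, pull or not, needs $\Omega(\log\log n+\log(1/\epsilon))$ rounds for $n^{-1/12}\le\epsilon\le1/2$ (Theorem 5.2).

To our knowledge, these are the first sublogarithmic algorithms in this model for general directed graphs. They are also the first with inverse polynomial error on general undirected graphs. We do not prove the $\Omega(\sqrt{\log n})$ bound for algorithms that use unsolicited messages.

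The main idea is to let the short walks coalesce, so that no node has to predict its traffic. The resulting estimate can be very poor. However, we use the walks only to correct the residual of the PageRank equations. The second-moment tensor of the residual then shrinks by a factor of $2^{\sqrt{\log n}}$ per correction, however strongly the walks from different nodes are correlated.

## 2 Background and Related Work

### 2.1 Distributed Computing Model

The network is a connected undirected graph $G$ on $n$ nodes with distinct $O(\log n)$-bit identifiers. For a directed input, $G$ is the underlying undirected graph. The *contacts* of a node are initially itself and its neighbors. A node gains a contact only by receiving its identifier; identifiers cannot be guessed. A *word* is an identifier or a string of $O(\log n)$ bits, and a message consists of $O(1)$ words. Rounds are synchronous and local computation is free.

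In the **direct model**, each node may send one message to each contact in every round. This is the model of [1], with the message size reduced from polylogarithmic to logarithmic. As in [1], bandwidth is limited per connection and not per node.

In the **pull model**, each node may send one query to each contact in every round, and it receives one message in answer. The answer depends on the query and on the contact's state at the start of the round. Answering does not change that state. One pull round can be simulated by two direct rounds. Ordinary messages between neighbors in $G$ can be delivered by pulling.

Logarithms are binary and $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c\ge1$.

### 2.2 PageRank

Let $P$ be a row-stochastic matrix whose nonzero off-diagonal entries lie on edges of $G$. For an unweighted directed graph, row $v$ is uniform on the out-neighbors of $v$, and a node with no outgoing arc is given a loop. Let $\sigma$ be a probability row vector, and put $A=(1-\epsilon)P$. The PageRank vector is
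$$\pi=\epsilon\sigma(I-A)^{-1}=\epsilon\sum_{t\ge0}\sigma A^t. \tag{1}$$
Node $v$ knows $n$, $\epsilon$, $\sigma_v$ and row $v$ of $P$, and it must estimate $\pi_v$. In ordinary PageRank $\sigma$ is uniform. Then $\pi_v\ge\epsilon/n$, so an $\ell_1$ error of $n^{-c}$ gives relative error at most $n^{1-c}/\epsilon$ at every node.

We write $\|M\|$ for the largest absolute row sum of $M$. This norm is submultiplicative, and it satisfies $\|xM\|_1\le\|x\|_1\|M\|$ and $\|M\otimes M'\|=\|M\|\|M'\|$.

Estimating PageRank by counting the visits of random walks is analyzed in [2]. Dependent walks are built by doubling in [3]. Faster algorithms are known when all processors can address each other from the start. Luo [4, 5] obtains $O(\log\log n)$ rounds in the congested clique, for inverse polylogarithmic relative error. In the massively parallel model, Łącki et al. [6] handle directed graphs in $\tilde O(\log^2\log n+\log^2(1/\epsilon))$ rounds. Their total space is $\tilde O((m+n^{1+o(1)}\epsilon^{-3.5})/\delta^2)$ for $m$ arcs and relative error $\delta$. The closest work in spirit is by Kapralov et al. [7]. On undirected graphs, they generate $B$ walks of length $\ell$ from one root in $O(\log\ell\cdot\log_\lambda B)$ rounds, with a space overhead proportional to $\lambda$.

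In the direct model such overheads cost time. The total number of contacts grows by at most a constant factor per round, so raising the communication volume by a factor $\lambda$ takes $\Omega(\log\lambda)$ rounds. The sampling overhead $1/\delta^2$ alone therefore costs $\Omega(\log n)$ rounds at inverse polynomial accuracy. For constant degree and constant $\epsilon$, an $O(\sqrt{\log n})$ bound follows by collecting balls of radius $\sqrt{\log n}$, in the manner of [8]. The difficulty lies in unbounded degrees.

Several of our tools have earlier sources. Correcting a Monte Carlo solution through its residual is Halton's sequential Monte Carlo method [9], and residual correction is used for derandomization in [10]. Our overlay construction borrows bootstrapping and list splicing from parallel connectivity algorithms [11, 12]; see [13] for building a global overlay. The potential in Lemma 4.2 follows the weighting idea of Hoover, Klawe and Pippenger [14]. The lower bounds use dependency counting as in [15] and distance doubling as in [16].

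## 3 A Distributed Algorithm for Directed Graphs

Fix the parameters
$$k=\Big\lceil\sqrt{\log n}+\log\tfrac1\epsilon\Big\rceil,\qquad K=2^{4k+4},\qquad J=\Big\lceil\frac{(3c+5)\log n}{k}\Big\rceil,$$
and let $L$ be the power of two in $[k/\epsilon,2k/\epsilon)$. Note that $J=O(k)$ and $kJ=O(\log n)$.

The algorithm needs more bandwidth than one connection offers, so it first sets up the following operation. In a *wide read of width $w$*, every node holds a table of at most $w$ words and names at most $w$ contacts, and it obtains the tables of those contacts. Wide reads let every node learn $JK$ short walks. The walks are then used, $K$ at a time, to correct an estimate of $\pi$.

> **Algorithm 1: Corrected-PageRank**
>
> **Input (at node $v$):** $n$, $\epsilon$, $\sigma_v$ and row $v$ of $P$.
> **Output:** an estimate $x_v$ of $\pi_v$.
>
> **Phase 1 (Connections).** Prepare wide reads of width $JKL$.
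>
> **Phase 2 (Short walks).**
> 1. For each $\alpha\in[JK]$ and $t\in[L]$, node $v$ independently draws $f_{\alpha,t}(v)$ from row $v$ of $P$.
> 2. Node $v$ learns its walks, defined by $v_{\alpha,0}=v$ and $v_{\alpha,t}=f_{\alpha,t}(v_{\alpha,t-1})$.
> 3. Split $[JK]$ into $J$ batches of size $K$. For each $j\in[J]$, node $v$ computes its row of the matrix
> $$S_j(v,u)=\frac1K\sum_{\alpha\in\text{batch }j}\ \sum_{t=0}^{L-1}(1-\epsilon)^t\,\mathbf 1[v_{\alpha,t}=u].$$
>
> **Phase 3 (Corrections).** Set $x=0$. For $j=1,\dots,J$:
> 1. Compute $r=\epsilon\sigma-x(I-A)$. For this, each $v$ sends $x_vA_{vu}$ to each out-neighbor $u$.
> 2. Set $x\leftarrow x+rS_j$. For this, each $v$ sends $r_vS_j(v,u)$ to each $u$ on its walks.

### 3.1 Correctness of the Approximation

The first lemma makes no assumption about the dependence between rows of a random matrix.

**Lemma 3.1.**

(a) *Let $N$ be the average of $K$ independent, identically distributed matrices with mean $M$ and norm at most $\beta$. Then $\|\mathbb E[N\otimes N]-M\otimes M\|\le2\beta^2/K$.*

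(b) *Let $N_1,\dots,N_J$ be independent, with $\|\mathbb E[N_j\otimes N_j]\|\le\theta$ for all $j$. Then every probability vector $\sigma$ satisfies $\mathbb E\|\sigma N_1\cdots N_J\|_2^2\le\theta^J$.*

*Proof.* (a) Expand $N\otimes N$ as an average of $K^2$ terms. Each term involving two different samples has mean $M\otimes M$. The mean of each of the other $K$ terms differs from $M\otimes M$ by at most $2\beta^2$ in norm.

(b) Let $z=\sigma N_1\cdots N_J$. By independence,
$$\mathbb E[z\otimes z]=(\sigma\otimes\s)\prod_{j=1}^J\mathbb E[N_j\otimes N_j].$$
This vector has $\ell_1$ norm at most $\theta^J$. Its coordinates $(v,v)$ sum to $\mathbb E\|z\|_2^2$. ∎

**Lemma 3.2.** *Algorithm 1 outputs $x$ with $\|x-\pi\|_1\le n^{-c}$ w.h.p., and $O(\log n)$ bits per transmitted number suffice.*

*Proof.* First assume exact arithmetic. Correction $j$ changes the residual from $r$ to $rN_j$, where $N_j=I-S_j(I-A)$. Each single walk has the law of the chain $P$, because it uses a fresh map at each step. Hence $\mathbb ES_j=\sum_{t<L}A^t$ and $\mathbb EN_j=A^L$.

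The matrix $N_j$ is an average of $K$ independent samples of norm at most $1+2/\epsilon\le3\cdot2^k$. Lemma 3.1(a) gives
$$\|\mathbb E[N_j\otimes N_j]\|\le(1-\epsilon)^{2L}+18\cdot4^k/K\le2^{-k}.$$
The final residual is $\epsilon z$, where $z=\sigma N_1\cdots N_J$. Since $\pi-x=\epsilon z(I-A)^{-1}$ and $\|(I-A)^{-1}\|=1/\epsilon$, we have $\|\pi-x\|_1\le\sqrt n\,\|z\|_2$. By Lemma 3.1(b) and Markov's inequality,
$$\Pr\big[\|\pi-x\|_1>n^{-c}/2\big]\le4n^{2c+1}2^{-kJ}\le n^{-c-1}.$$

Phase 3 consists of $2J$ linear steps, each of norm $2^{O(k)}$. All values, and the amplification of each rounding error, are therefore at most $2^{O(kJ)}=n^{O(1)}$. Rounding every message to a multiple of $n^{-C}$, for a large constant $C$, adds error at most $n^{-c}/2$. ∎

### 3.2 Time Complexity

We implement Phases 1 and 2 in the pull model, so that Section 4 can reuse them. Two nodes are *partners* if each lists the other in a designated set of contacts.

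**Lemma 3.3.** *Suppose every node has at least $Cw^2\ln n$ partners, for a large constant $C$. Then, w.h.p., wide reads of width $w$ take $O(1)$ pull rounds each.*

*Proof.* Every node picks a uniform color in $[w]\times[w]$ and reads the colors of its partners. W.h.p. every node has a partner of every color. A wide read then takes three rounds.

1. A node of color $(j,i)$ asks each partner for the $j$-th address on that partner's list.
2. It asks each of these addresses for word $i$ of its table. Repeated addresses need only one query.
3. Each node $v$ asks one partner of each color for the word fetched on behalf of $v$. ∎

**Lemma 3.4.** *For any $W\le n$, every node can obtain $W-1$ partners in $O(\log W+(\log\log n)^2)$ pull rounds w.h.p.*

*Proof.* A *ring* is a cyclic list of distinct nodes, each of which knows its successor and predecessor. If all nodes know their next $2^i$ successors, they learn the next $2^{i+1}$ by asking each for its own $2^i$-th successor. The same holds for predecessors. Thus rings of length at least $s$ give every node $s-1$ partners in $O(\log s)$ rounds. It suffices to partition the nodes into rings of length at least $W$.

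To start, let each node point to a neighbor. A graph of out-degree one can be 3-colored in $O(\log^*n)$ rounds [17]. Processing the colors in turn gives a maximal matching of the pointer graph. Each matched pair becomes a ring. Each unmatched node points to a matched node, which inserts all such nodes after itself. All rings now have length at least two.

Suppose all rings have length at least $s$, where $2\le s<W$. Put $\gamma=2$ if $s<\log^4n$, and $\gamma=\lfloor s^{1/8}\rfloor$ otherwise. Wide reads of width $O(\gamma^2)$ are available, trivially in the first case and by Lemma 3.3 in the second. We describe a stage of $O(\log s)$ rounds after which all rings have length at least $\min(s\gamma,n)$.

*Choosing a forest.* Call a ring *short* if its length is below $s\gamma$. By doubling, each node learns whether its ring is short. A short ring is named by its least identifier. Form a graph $H$ from $G$ by contracting each short ring, and contracting all other rings together into one vertex $\infty$. Order the edges by the identifiers of their endpoints in $G$, and keep only the lightest edge between any two vertices of $H$.

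A set $X$ of short rings is *closed* if $|X|<\gamma$ and $X$ is connected by edges lighter than every edge leaving $X$. Singletons are closed. Every closed set is a component of the subgraph of edges below some threshold, so two closed sets are nested or disjoint. The maximal closed sets therefore partition the short rings.

For each maximal closed set $X$, select its minimum spanning tree and its lightest leaving edge $e(X)$, if there is one. The selected edges belong to the minimum spanning tree of $H$, so they form a forest.

Every tree of this forest contains $\infty$, or contains at least $\gamma$ rings, or spans $H$. Suppose some tree does none of these. Take its lightest edge of the form $e(X)$, and let it lead to the maximal closed set $X'$. Then $e(X')=e(X)$, so $X\cup X'$ is closed. This contradicts maximality.

*Computing the forest.* Each short ring needs a list of its $\gamma$ lightest edges in $H$. Each node first lists its own $\gamma$ lightest edges to distinct other vertices of $H$. These lists are merged and truncated by doubling along the ring, in $O(\log s)$ wide reads. From now on all nodes of a ring perform the same computation, and a ring's data are read from the node that names it.

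For a set $Y$ of fewer than $\gamma$ rings, their lists contain each ring's lightest edge leaving $Y$ and all its lighter edges. The lists therefore show whether $Y$ is closed, and if so they determine its selected edges.

Each short ring $R$ maintains a set $Q(R)$ of rings, together with their lists. Initially $Q(R)$ consists of $R$ and its listed short neighbors. In one iteration, $R$ reads $Q(R')$ for all $R'\in Q(R)$. It runs Prim's algorithm from $R$ on the listed edges within their union, and keeps the first $\gamma$ rings reached.

Let $X$ be the maximal closed set containing $R$. After $i$ iterations, $Q(R)$ contains the ball of radius $2^i$ around $R$ in the spanning tree of $X$. Indeed, the union contains this ball by induction. Prim's algorithm reaches the whole ball before leaving $X$, and $|X|<\gamma$. After $\lceil\log\gamma\rceil$ iterations, $R$ identifies $X$ as the largest closed subset of $Q(R)$ containing $R$.

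*Splicing.* Orient the tree of $X$ toward $e(X)$, and orient $e(X)$ outward. If $X$ has no leaving edge, orient its tree toward its least name. If two sets select the same edge, the endpoint with the larger identifier withdraws its choice. Each ring now has at most one outgoing edge, and this is an edge of $G$.

Cut each ring that has an outgoing edge just after the tail of that edge. This gives a path, whose two ends the tail reports to the head. Each head joins the paths reported to it into a chain, and inserts the chain into an uncut ring edge incident to itself. Such an edge exists because its ring has at least two edges and at most one is cut. A ring edge receives at most two chains, which are placed consecutively. Each new pointer is fetched through $O(1)$ edges of $G$ or ring edges, with $O(1)$ words per edge. The new rings have the required length.

There are $O(\log\log n)$ stages with $s<\log^4n$. Afterward $\log s$ grows geometrically, so the remaining stages take $O(\log W)$ rounds in total. ∎

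**Theorem 3.5.** *Let $n^{-1/12}\le\epsilon\le1/2$. In the direct model with $O(\log n)$-bit messages, Algorithm 1 computes $x$ with $\|x-\pi\|_1\le n^{-c}$ in $O(\sqrt{\log n}+\log(1/\epsilon))$ rounds w.h.p.*

*Proof.* The width is $w=JKL=O(k^22^{5k})$, so $Cw^2\ln n<2^{11k}\le n$. By Lemmas 3.3 and 3.4, Phase 1 takes $O(k)$ rounds.

Phase 2 uses doubling. At level $i$, node $v$ stores one walk for each $\alpha$ and each dyadic interval of $2^i$ times, namely the walk from $v$ under the maps of that interval. These walks occupy $JKL$ words. To join two adjacent intervals, $v$ reads the table of the endpoint of its walk for the first interval. Each level takes one wide read, so Phase 2 takes $O(\log L)=O(k)$ rounds.

Phase 3 takes $2J=O(k)$ rounds. The error bound is Lemma 3.2. ∎

## 4 An Optimal Pull Algorithm (for Constant Reset Probability)

In this section $\epsilon\le1/2$ is constant, so $k=\Theta(\sqrt{\log n})$ and $L=O(k)$. Put $\Lambda=2^k$ and $h=\lceil\log(2n)/k\rceil=O(k)$.

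### 4.1 Description of the Algorithm

Algorithm 1 uses unsolicited messages only to compute $rS_j$. There, node $u$ needs the sum of $r$ over each of the sets
$$X(u,\alpha,t)=\{v:v_{\alpha,t}=u\}.$$
Such a set may be very large, and $u$ does not know its members. A $\Lambda$-ary tree on the set can add its values in $h$ steps. Doing this separately for each of the $J$ corrections would take $\Theta(\log n)$ rounds.

We instead overlap the corrections. A sum is slow only when many of its terms arrive late. If every value is used in only $2^{O(k)}$ sums, such delays cannot accumulate. We make this precise in terms of circuits.

A set $X$ of nodes with an owner $u$ is *indexed* if the following hold. Its members are numbered $0,\dots,|X|-1$, and each knows $u$ and its own number. Moreover, any node that knows $u$ can find $|X|$, and the member with a given number, by $O(k)$ successive table reads. All tables in this section have $2^{O(k)}$ words, and each node performs at most $2^{O(k)}$ such lookups at once.

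A *gate* is stored at a node. Its value is either an input or a linear combination of gates in earlier layers. A *near* gate takes its arguments from its own node and from neighbors in $G$. A *far* gate at $u$ is the sum of one gate from each member of an indexed set owned by $u$. Nodes know which gates they store and which they feed. A circuit is *admissible* if:

1. it has $n^{O(1)}$ gates in $O(k)$ layers, with coefficients in $[-1,1]$;
2. each gate feeds at most $2^{O(k)}$ gates;
3. in each layer, the near gates of a node take at most one argument from each neighbor;
4. each node stores or feeds at most $2^{O(k)}$ far gates.

Our inputs lie in $[0,1]$. By the first two conditions, all values and all amplifications of rounding errors are $n^{O(1)}$. As before, one word per number suffices.

> **Algorithm 2: Pull-PageRank**
>
> **Input and output:** as in Algorithm 1.
>
> **Phase 1.** Prepare wide reads of width $2^{O(k)}$, and generate the walks of Algorithm 1.
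>
> **Phase 2.** Index all sets $X(u,\alpha,t)$, using Lemma 4.3.
>
> **Phase 3.** Evaluate the circuit of Lemma 4.1, using Lemma 4.2.

### 4.2 Analysis

Multiplication by $A$ violates condition 2 at nodes of large out-degree. We first remove this obstacle.

**Lemma 4.1.** *Once the sets $X(u,\alpha,t)$ are indexed, the nodes can specify in $O(1)$ rounds an admissible circuit whose output is within $n^{-c}/2$ of $\pi$ in $\ell_1$ w.h.p.*

*Proof.* Each node $u$ builds a tree with root $u$ in which every vertex has at most $\Lambda$ children. The leaves are the out-neighbors of $u$, all at depth $h$. The other non-root vertices are *auxiliary states* stored at $u$. The original nodes are *real states*. Assign transition probabilities so that a descent from $u$ ends at $v$ with probability $P_{uv}$.

Let $\hat A$ be the resulting transition matrix, with the rows of real states multiplied by $1-\epsilon$. There are at most $n^2h$ states. Since $\|\hat A^h\|\le1-\epsilon$, we have $\|(I-\hat A)^{-1}\|\le h/\epsilon$. Extend $\sigma$ by zeros. Then $\hat\pi=\epsilon\sigma(I-\hat A)^{-1}$ agrees with $\pi$ on real states.

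For each $j$, define two independent matrices, each an average of $K$ independent samples.

- In a sample of $S'_j$, the row of an auxiliary state indicates the auxiliary states on a random descent from it, including itself. Rows of real states are zero.
- The samples of $S''_j$ correspond to the indices $\alpha$ in batch $j$. For each $t<L$, the row of a real state $v$ puts weight $(1-\epsilon)^t$ on $v_{\alpha,t}$, and weight $(1-\epsilon)^{t+1}$ on each auxiliary state between $v_{\alpha,t}$ and $v_{\alpha,t+1}$. Rows of auxiliary states are zero.

Starting from $x=0$, apply the update
$$x\leftarrow x+\big(\epsilon\sigma-x(I-\hat A)\big)S$$
with $S=S'_1,S''_1,\dots,S'_J,S''_J$ in turn.

Put $N'_j=I-S'_j(I-\hat A)$, and define $N''_j$ likewise. Each row of $\mathbb EN'_j$ is the distribution of the first real state reached, where a real state reaches itself at time zero. The matrix $\mathbb EN''_j$ agrees with $\hat A^{hL}$ on real rows and with $I$ on auxiliary rows. Both means therefore have norm at most one, and their product has norm at most $(1-\epsilon)^L$.

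Each sample of $N'_j$ or $N''_j$ has norm at most $\beta=3h/\epsilon$, and $\eta=2\beta^2/K\le4^{-k}$. For $N_j=N'_jN''_j$, independence and Lemma 3.1(a) give
$$\|\mathbb E[N_j\otimes N_j]\|\le(1-\epsilon)^{2L}+2\eta+\eta^2\le2^{-k}.$$
As in Lemma 3.2, it follows that $\mathbb E\|\hat\pi-x\|_1^2\le n^2h^32^{-kJ}$. Markov's inequality gives the claimed accuracy.

Each update uses $O(1)$ layers. Multiplication by $\hat A$ has fan-out at most $\Lambda$ and sends one value along each arc. Multiplication by $S'_j$ is local and has fan-out at most $Kh$. To multiply a residual by $S''_j$, sum it over the sets $X(u,\alpha,t)$ with far gates. Each residual entry feeds $KL$ of these. Each sum then contributes to at most $h$ states, all stored at $u$. The circuit is therefore admissible. ∎

**Lemma 4.2.** *An admissible circuit can be evaluated in $O(k)$ pull rounds w.h.p.*

*Proof.* We give each far gate an independent random *summation tree*. Let its set have $m\ge1$ members, and let $q$ be a prime in $[m,2m]$. The owner publishes a uniformly random invertible affine map $\rho$ of $\mathbb Z_q$, as in [18].

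The tree vertices at depth $i\le h$ are the nonempty residue classes of $\{0,\dots,q-1\}$ modulo $\Lambda^i$, ordered by inclusion. The leaves are singletons, since $\Lambda^h\ge q$. The argument supplied by member $a$ is placed at leaf $\rho(a)$.

A class with least element $p$ is stored by member $p\bmod m$. Each member thus stores $O(h)$ vertices of the tree. By parallel lookups, in $O(k)$ rounds each vertex finds its children, each leaf finds its argument, and the owner finds the root.

For distinct arguments $a,a'$, let $\ell(a,a')$ be the depth of their lowest common ancestor. Their positions form a uniform pair of distinct elements, so
$$\Pr[\ell(a,a')\ge i]\le\frac{\lceil q/\Lambda^i\rceil-1}{q-1}\le\Lambda^{-i},\qquad\text{and hence}\qquad\mathbb E\,\Lambda^{\ell(a,a')/2}\le2. \tag{2}$$

Evaluation proceeds in *steps* of $O(1)$ rounds, with all gates working at once. A tree vertex *settles* by publishing the sum of its subtree as a number plus at most one pending argument, which it identifies by address. Leaves are settled initially.

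In each step, an unsettled vertex reads the records of its children. If all have settled, it tries to read their pending arguments. It settles if at most one of these is still unavailable. The owner obtains the value of the gate once the root has settled and the root's pending argument, if any, is available.

For near gates, a node asks each neighbor in each step for the earliest undelivered argument on that edge. To account for waiting, insert a copy gate for each such argument, with an extra dependency on the previous copy gate of the same edge. This at most doubles the number of layers and preserves the fan-out bound.

Let $T(g)$ be the step at which gate $g$ becomes available. Inputs have $T=0$, and a near gate is available one step after its last argument. An inner tree vertex settles within one step once its children have settled and all but one of the arguments below it are available. Following this rule up the tree, we obtain for every far gate $g$
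$$T(g)\le2+\max\Big\{h,\ \max_aT(a),\ \max_{a\ne a'}\big(\min(T(a),T(a'))+\ell(a,a')\big)\Big\}, \tag{3}$$
where $a,a'$ range over the arguments of $g$.

Put $\Phi(g)=\Lambda^{T(g)/4}$. By (3),
$$\Phi(g)^2\le\Lambda\Big(\Lambda^{h/2}+\sum_a\Phi(a)^2+\sum_{a\ne a'}\Phi(a)\Phi(a')\Lambda^{\ell(a,a')/2}\Big).$$
The times $T(a)$ depend only on the trees of earlier layers. Condition on those trees, and apply (2) and Jensen's inequality. This gives
$$\mathbb E\Phi(g)\le\sqrt{2\Lambda}\,\Big(\Lambda^{h/4}+\sum_a\mathbb E\Phi(a)\Big).$$
Near gates satisfy the same inequality.

Let $\Psi_i$ be the sum of $\mathbb E\Phi(g)$ over the first $i$ layers. Each gate has fan-out $2^{O(k)}$, and $\Lambda^h=n^{O(1)}$. Therefore
$$\Psi_i\le2^{O(k)}\big(\Psi_{i-1}+n^{O(1)}\big).$$
After $O(k)$ layers the total is $2^{O(k^2)}n^{O(1)}=n^{O(1)}$. By Markov's inequality, w.h.p. every gate has $\Phi(g)\le n^{O(1)}$. This means $T(g)=O(\log n/k)=O(k)$. ∎

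It remains to index the sets. For this we apply Lemma 4.2 to a simpler circuit.

**Lemma 4.3.** *All sets $X(u,\alpha,t)$ can be indexed in $O(k)$ pull rounds w.h.p.*

*Proof.* Let $Y(u)$ be the set of nodes $v$ with $f_{\alpha,t}(v)=u$ for some $\alpha$ and $t$. Each node belongs to at most $JKL$ such sets. Every member other than $u$ is a neighbor of $u$, so $u$ learns and numbers $Y(u)$ in one round.

Member $i$ fetches from $u$ its number and the addresses of members $2i+1$ and $2i+2$. In $k$ wide reads it learns its descendants within $k$ levels of this binary tree. Starting from member $0$, whose address $u$ publishes along with $|Y(u)|$, any member can now be found in $O(h)$ reads. So $Y(u)$ is indexed.

*Sizes.* Write $s(u,\alpha,t)=|X(u,\alpha,t)|$. Then $s(u,\alpha,0)=1$, and
$$s(u,\alpha,t)=\sum_{v\in Y(u)}\mathbf 1[f_{\alpha,t}(v)=u]\;s(v,\alpha,t-1).$$
These equations form an admissible circuit with $O(L)=O(k)$ layers. Evaluate it by Lemma 4.2. In $h$ further steps, compute the subtree totals in all its summation trees.

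*Numbers.* Call $v$ a *child* of $(u,\alpha,t)$ if $f_{\alpha,t}(v)=u$ and $s(v,\alpha,t-1)>0$. Number $X(u,\alpha,t)$ by concatenating the sets $X(v,\alpha,t-1)$ of its children, in the leaf order of its summation tree. Each child receives an interval of $[0,s)$, where $s=s(u,\alpha,t)$.

One descent of the summation tree, using $O(h)$ reads, finds the interval of a given child, or the child whose interval contains a given position. All children find their intervals in parallel. Each node then obtains its own numbers by adding the offsets of the intervals along its walks.

*Lookups.* Descending $t$ summation trees in succession would be too slow, so we add shortcuts. A *block of level $i$* is a nonempty set $[a\Lambda^i,(a+1)\Lambda^i)\cap[0,s)$. Its *ends* are the children whose intervals contain its first and last positions. Ends are recorded together with their intervals.

Node $u$ stores the ends of $[0,s)$, which is a block of level $\lceil\log_\Lambda s\rceil$. For each level $1\le i\le h$, each child takes the block containing the first position of its own interval. It stores the ends of that block's at most $\Lambda$ sub-blocks. All these data are found by parallel descents in $O(h)$ rounds.

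To locate position $p$, start with the block $[0,s)$. If the interval of one of its ends contains $p$, stop. Otherwise the two ends differ, so the interval of the right end starts inside the block. That child stores the ends of the sub-blocks. Read its table and continue with the sub-block containing $p$.

Let $s'$ be the length of the interval containing $p$. The search stops at the latest when $\Lambda^i\le s'$, since that interval cannot then lie strictly inside the block. It therefore uses at most $\log_\Lambda(s/s')+3$ reads. Subtract the offset and continue in the child's set, until time $0$ is reached. The logarithms telescope, so the whole lookup uses at most $h+3L=O(k)$ reads. ∎

**Theorem 4.4.** *Let $\epsilon\le1/2$ be a positive constant. In the pull model with $O(\log n)$-bit messages, Algorithm 2 computes $x$ with $\|x-\pi\|_1\le n^{-c}$ in $O(\sqrt{\log n})$ rounds w.h.p.*

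*Proof.* All tables and lists of addresses have size $2^{O(k)}=n^{o(1)}$. Phase 1 therefore takes $O(k)$ rounds, as in Theorem 3.5. Phase 2 takes $O(k)$ rounds by Lemma 4.3. By Lemmas 4.1 and 4.2, Phase 3 takes $O(k)$ rounds and has error at most $n^{-c}/2$. Rounding adds at most $n^{-c}/2$. ∎

## 5 Lower Bounds

Both bounds use unweighted directed graphs and uniform $\sigma$. They apply to randomized algorithms in which each node must output its PageRank within a factor of two with probability at least $2/3$. By (1), if only $m$ nodes can reach $v$, then $\pi_v\le m/n$.

**Theorem 5.1.** *Let $\epsilon\le1/2$ be a positive constant. A pull algorithm whose answers contain at most $b\ge1$ identifiers needs $\Omega\big(\sqrt{\log n/\log(b+1)}\big)$ rounds, even on networks of maximum degree five. With $O(\log n)$-bit messages, this is $\Omega(\sqrt{\log n})$.*

*Proof.* Put $d=\lfloor(\log n-2)/7\rfloor$. Take a complete binary tree of depth $d$, directed toward its root $z$, and put a loop at $z$. For each leaf $a$, add a complete 4-ary tree of depth $3d$, directed toward its root $s_a$. Add an arc from $a$ to $s_a$ and a loop at $s_a$. This uses at most $2^{7d+2}\le n$ nodes. The remaining nodes form a directed path into a leaf of one 4-ary tree.

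Call this input $P^0$. The input $P^a$ replaces the loop at $s_a$ by an arc to $a$. The network is unchanged, and only $a$ and $s_a$ can see the difference initially.

Under $P^0$, only the binary tree reaches $z$, so $\pi_z\le2^{d+1}/n$. Under $P^a$, each of the $4^{3d}$ leaves below $s_a$ reaches $z$ in $4d+1$ steps with probability $1/2$. Hence
$$\pi_z\ge\frac\epsilon n\cdot4^{3d}\cdot\frac{(1-\epsilon)^{4d+1}}2\ge\frac{\epsilon\,2^{2d-2}}n.$$
For large $n$, no output of $z$ is correct for both $P^0$ and $P^a$.

Fix all random bits and run the algorithm on $P^0$. A node learns at most $b$ identifiers per contact per round, so it has at most $6(b+1)^t$ contacts after $t$ rounds. Let $C_0(v)=\{v\}$, and let $C_{t+1}(v)$ be the union of $C_t(u)$ over the contacts $u$ of $v$ after $t$ rounds. Then
$$|C_T(z)|\le\prod_{t<T}6(b+1)^t\le6^T(b+1)^{T^2/2}.$$
Changing the initial states of nodes outside $C_t(v)$ does not change the state of $v$ after round $t$. This follows by induction, because $v$ makes the same queries and receives the same answers.

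Suppose a $T$-round algorithm has $6^T(b+1)^{T^2/2}\le2^d/10$. The $2^d$ pairs $\{a,s_a\}$ are disjoint, so some pair meets $C_T(z)$ with probability at most $1/10$. For that $a$, node $z$ gives the same output on $P^0$ and $P^a$ with probability at least $9/10$. But both runs are correct with probability at least $1/3$, which is a contradiction. The bound on $T$ follows. ∎

**Theorem 5.2.** *Let $n^{-1/12}\le\epsilon\le1/2$. Every algorithm in the direct model needs $\Omega(\log\log n+\log(1/\epsilon))$ rounds, whatever the message size.*

*Proof.* Put $d=\lfloor\ln n/(8\epsilon)\rfloor$. Take a directed path $p_0,\dots,p_d$ with a loop at $p_d$. Add a node $s$ and an arc from $p_0$ to $s$. All remaining nodes, of which there are at least $n/2$, point only to $s$. The single outgoing arc of $s$ is either a loop or an arc to $p_0$.

In the first case $\pi_{p_d}\le(d+1)/n$. In the second case, using $1-\epsilon\ge e^{-2\epsilon}$,
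$$\pi_{p_d}\ge\frac\epsilon4(1-\epsilon)^{d+2}\ge\frac{\epsilon\,n^{-1/4}}{16}>\frac{4(d+1)}n.$$
So $p_d$ must distinguish the two inputs.

By induction, after $t$ rounds all contacts of a node lie within distance $2^t$ of it in $G$. Its state therefore depends only on the initial states and random bits within distance $2^t-1$. The two inputs differ only at distance at least $d$ from $p_d$. Hence $2^T>d$. ∎

## 6 Conclusion

In the peer-to-peer model of [1], directed PageRank can be computed to inverse polynomial accuracy in $O(\sqrt{\log n}+\log(1/\epsilon))$ rounds, for $n^{-1/12}\le\epsilon\le1/2$. Within this range, the bound is optimal among all algorithms when $\epsilon\le2^{-\sqrt{\log n}}$. For constant $\epsilon\le1/2$ and $O(\log n)$-bit messages, the complexity in the pull model is $\Theta(\sqrt{\log n})$. The square root arises because $T$ rounds of pulling let a node depend on only $2^{O(T^2)}$ others in a network of bounded degree. For constant $\epsilon$ with unsolicited messages, the gap between $\Omega(\log\log n)$ and $O(\sqrt{\log n})$ remains open.
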